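# Two-sided perturbation bounds for rank-deficient scaled total least squares, uniform in the scale

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider the scaled total least squares problem with data $A$, $b$ and scale $\lambda>0$, where $A$ has rank $k$ and $\sigma_k(A)>\sigma_{k+1}([A\ \lambda b])$. The matrix and the right-hand side are perturbed at two independent finite levels, and the perturbed solution is truncated at rank $k$. Up to absolute constants, we find the levels at which the solution can cease to be defined and, below fixed fractions of these levels, the largest possible error. The upper and lower bounds match for each individual problem and each $\lambda$. This sharpens a theorem of Xu, Qiao and Wei. The upper bound extends to matrices sufficiently close to rank $k$.

## 1 Introduction

The scaled total least squares (STLS) problem goes back to Rao [11]. In the form given by Paige and Strakoš [10], the data are $A\in\mathbb R^{m\times n}$ with $m>n$, $b\in\mathbb R^m$ and $\lambda>0$. One seeks the correction $[N\ p]$ of least Frobenius norm for which
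$$(A+N)\lambda x=\lambda b-p$$
is consistent. The value $\lambda=1$ gives total least squares (TLS). The limits $\lambda\to0$ and $\lambda\to\infty$ give least squares (LS) and data least squares.

Throughout, $A$ has rank $k$, $1\le k\le n$, and $\|\cdot\|$ is the 2-norm. Let $C=[A\ \lambda b]=U\Sigma V^T$ be a singular value decomposition (SVD). Let $U_1,\Sigma_1,V_1$ hold the $k$ leading singular triplets, and write
$$V=[V_1\ V_2]=\begin{bmatrix}V_{11}&V_{12}\\ v_{21}^T&v_{22}^T\end{bmatrix},\qquad V_{11}\in\mathbb R^{n\times k}.$$
We put $\sigma=\sigma_k(A)$, $s=\sigma_{k+1}(C)$, and assume
$$\delta:=\sigma-s>0. \tag{1}$$
The STLS solution of minimal norm is then [14, 16]
$$x=-\lambda^{-1}V_{12}(v_{22}^T)^+=\lambda^{-1}(V_{11}^T)^+v_{21}. \tag{2}$$
With it we associate
$$r=b-Ax,\qquad \nu=(\lambda^{-2}+\|x\|^2)^{1/2},\qquad \mu=\|x\|+\|r\|/\sigma .$$

Hats and tildes mark the quantities of perturbed problems. We call a pair $(\hat A,\hat b)$ *solvable* if $\sigma_k(\hat C)>\sigma_{k+1}(\hat C)$ and $\hat v_{22}\ne0$. As in [16], its solution $\hat x$ is defined by (2) with the same $k$, whatever the rank of $\hat A$.

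For $\hat C=C+E$ and $\|E\|\le\eta<\delta/2$, Xu, Qiao and Wei [16, Theorem 4.1] give the bound
$$\|\hat x-x\|\le\frac{(\sigma+s)(\|x\|+\lambda^{-1})+\eta}{\delta-2\eta}; \tag{3}$$
see also [17]. The right side exceeds $\|x\|$ even for $\eta=0$. Other bounds for finite perturbations are due to Golub and Van Loan [6] for full rank, and to M. Wei [14] and Fierro and Bunch [5] for truncated solutions. They too measure the perturbation by one norm of $E$.

Sharper results are known to first order. Condition numbers are given in [1, 8, 18] for full rank and in [7, 9] for truncated solutions. The closest in form to our result is a bound of Xie, Wei and Xiang [15, Theorem 3.1]. For $k=n$, $\lambda=1$, $\|\Delta A\|\le\alpha$ and $\|\Delta b\|\le\beta$, it reads
$$\|\hat x-x\|\le\frac{\sigma}{\sigma+s}\cdot\frac{\alpha\mu+\beta}{\delta}+\text{higher order terms}. \tag{4}$$

In this paper we estimate the worst-case error itself,
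$$W(\alpha,\beta)=\sup\{\|\hat x-x\|:\ \|\hat A-A\|\le\alpha,\ \|\hat b-b\|\le\beta\},$$
where $W=\infty$ if one of these pairs is not solvable. This requires a second gap $\Gamma$, defined by
$$D=\Sigma_1-s^2\Sigma_1^{-1},\qquad \gamma=\sigma_k(V_{11}D),\qquad \Gamma=\frac{\gamma}{1+s/\sigma}. \tag{5}$$
It satisfies $\Gamma\ge\delta$, and $\Gamma/\delta$ can be arbitrarily large. Put
$$\tau=\frac{2\alpha}{\Gamma}+\frac{3\beta}{\nu\delta},\qquad \Phi=\frac{\alpha\mu}{\Gamma}+\frac{\beta}{\delta}. \tag{6}$$
Our main result is that, under (1),
$$\frac{\Phi}{11}\le W(\alpha,\beta)\le\frac{4\Phi}{1-\tau}\qquad\text{if }\tau<1,$$
while $W=\infty$ if $\alpha\ge2\Gamma$ or $\beta\ge2\nu\delta$. No terms are neglected, and the constants do not depend on the dimensions, the data or $\lambda$.

Section 2 relates the two gaps. Section 3 derives the upper bounds, and Section 4 the lower bounds and the dependence on $\lambda$. Section 5 treats matrices of numerical rank $k$ and the rank-revealing ULV decomposition (RRULVD) used in [16]. Section 6 gives an example.

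## 2 Two Gaps

Let $\mathcal R=\mathrm{range}(A^T)$ and $\mathcal S=\mathcal R\times\mathbb R$. We write $(y;t)$ for the vector $y$ with the entry $t$ appended. Suppose that the rows of $\hat A$ lie in $\mathcal R$. Then $\hat C$ vanishes on $\mathcal S^\perp$, and
$$\sigma_k(\hat A)=\min_{y\in\mathcal R,\ \|y\|=1}\|\hat Ay\|,\qquad \sigma_{k+1}(\hat C)=\min_{\xi\in\mathcal S,\ \|\xi\|=1}\|\hat C\xi\|. \tag{7}$$
The inequality $\sigma_k(\hat C)>\sigma_{k+1}(\hat C)$ says that the minimizers $\xi$ span a line. In that case $\mathrm{range}(\hat V_2)$ is the sum of this line and $\mathcal S^\perp$, whose vectors have last entry zero. So such a pair is solvable exactly when no minimizer has last entry zero, that is, when
$$\sigma_k(\hat A)>\sigma_{k+1}(\hat C). \tag{8}$$
By (2), the line is then spanned by $(\hat x;-1/\lambda)$.

Apply this to $(A,b)$ and put $z=(x;-1/\lambda)$. Then $x\in\mathcal R$, $\|z\|=\nu$ and $\|v_{22}\|=1/(\lambda\nu)$. There is a vector $w$ with $U_1^Tw=0$ and $\|w\|=\nu$ such that
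$$C=U_1\Sigma_1V_1^T+s\,wz^T/\nu^2 . \tag{9}$$
Let $M$ be the restriction of $A^TA-s^2I$ to $\mathcal R$, so that
$$\|M^{-1}\|=\frac1{\sigma^2-s^2},\qquad \|M^{-1}A^T\|=\frac{\sigma}{\sigma^2-s^2}.$$
From $Cz=sw$ and $C^Tw=sz$ we get
$$r=-sw,\qquad A^Tw=sx,\qquad \lambda^2b^Tr=s^2,\qquad Mx=A^Tb. \tag{10}$$

Every $\xi\in\mathcal S$ has the form $V_1a+cz$. Define $\xi^\sharp=sU_1\Sigma_1^{-1}a+cw$. By (9),
$$C^T\xi^\sharp=s\xi,\qquad C\xi-s\xi^\sharp=U_1DV_1^T\xi,\qquad \|\xi^\sharp\|\le\|\xi\|. \tag{11}$$
For $y\in\mathcal R$ we abbreviate $(y;0)^\sharp$ to $y^\sharp$. The columns of $V_{11}$ lie in $\mathcal R$, so
$$A^Ty^\sharp=sy,\qquad b^Ty^\sharp=0,\qquad \gamma=\min_{y\in\mathcal R,\ \|y\|=1}\|Ay-sy^\sharp\|. \tag{12}$$

The vector $f=Ay-sy^\sharp$ satisfies $A^Tf=My$. Hence $y=M^{-1}A^Tf$, which gives $\gamma\ge(\sigma^2-s^2)/\sigma$. Also $\|DV_{11}^Ty\|\le\|Ay\|$ and $\gamma\le\sigma_k(D)=\sigma_k(C)-s^2/\sigma_k(C)$. Since $\sigma_k(C)\ge\sigma$, we obtain
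$$\delta\le\Gamma\le g:=\sigma_k(C)-s,\qquad \Gamma\le\gamma\le\min\{\sigma,2\Gamma\}. \tag{13}$$
The map $y\mapsto f$ is a bijection from $\mathcal R$ to $\mathrm{range}(U_1)$, and $A^T$ annihilates every vector orthogonal to both $U_1$ and $w$. Therefore
$$\|M^{-1}A^Tf\|\le\|f\|/\gamma\qquad\text{for all } f\perp w. \tag{14}$$

The definition of $\gamma$ is modelled on the condition number of Baboulin and Gratton [1], which is comparable to $\nu/\gamma$ when $k=n$ and $\lambda=1$.

## 3 Perturbation Analysis

We first treat a perturbation of $C$ of norm less than $\Gamma/2$. We then treat a perturbation of $b$ alone, which may change $C$ by much more, and combine the two.

**Perturbing $C$.** Let $\hat C=C+E$ with $\|E\|\le\eta<\Gamma/2$. Since $\eta<g/2$, Weyl's inequality gives
$$\hat\sigma:=\sigma_k(\hat C)>\sigma_{k+1}(\hat C),\qquad \hat\sigma>(\sigma+s)/2 .$$
Let $\Pi=U_1U_1^T$, $\hat\Pi=\hat U_1\hat U_1^T$ and $\hat Q=\hat V_1\hat V_1^T$. Let $\theta$ be the largest angle between the ranges of $U_1$ and $\hat U_1$. We bound it by adapting the $\sin2\theta$ theorem of Davis and Kahan [3].

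Because $\hat\Pi\hat C=\hat C\hat Q$, the matrix
$$G:=\hat\Pi C-C\hat Q=(I-\hat\Pi)E\hat Q-\hat\Pi E(I-\hat Q)$$
has norm at most $\eta$. Complete $U_1$ to an orthogonal matrix $[U_1\ U_\perp]$. Put $S=U_\perp^TCV_2$, $Y=U_\perp^T\hat\Pi U_1$ and $Z=V_2^T\hat QV_1$. Then $\|S\|=s$ and
$$U_\perp^TGV_1=Y\Sigma_1-SZ,\qquad U_1^TGV_2=Y^TS-\Sigma_1Z^T .$$
These equations give $\max(\|Y\|,\|Z\|)\le\eta/g$, so $\sin\theta\cos\theta\le\|Y\|\le\eta/g<1/2$. The same holds for $tE$, $0\le t\le1$, so by continuity $\theta<\pi/4$. Thus
$$\|\hat\Pi-\Pi\|=\sin\theta\le\frac{\sqrt2\,\eta}{\Gamma},\qquad 1-\cos\theta=\tan\frac\theta2\,\sin\theta\le\frac{3\eta}{5\Gamma}. \tag{15}$$

For $\xi\in\mathcal S$, (11) gives
$$\hat\Sigma_1\hat V_1^T\xi=\hat U_1^T(U_1DV_1^T\xi+s\xi^\sharp+E\xi),\qquad \hat\Sigma_1\hat U_1^T\xi^\sharp=\hat V_1^T(s\xi+E^T\xi^\sharp).$$
Put $B=\hat\Sigma_1-s^2\hat\Sigma_1^{-1}$, a positive diagonal matrix. Eliminating $\hat U_1^T\xi^\sharp$, we find
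$$B\hat V_1^T\xi=\hat U_1^TU_1DV_1^T\xi+\hat U_1^TE\xi+s\hat\Sigma_1^{-1}\hat V_1^TE^T\xi^\sharp . \tag{16}$$
The small singular values of $\hat C$ do not occur in this identity. For this reason no condition on the rank of $\hat A$ is needed.

Let $K=B\hat V_{11}^T$, $\rho=s/\sigma$ and $\omega=(1+\rho)(\Gamma-2\eta)$. We have
$$1+\frac{s}{\hat\sigma}\le\frac{1+3\rho}{1+\rho}\le\frac98(1+\rho),$$
where the last inequality is $(1-3\rho)^2\ge0$. Taking $\xi=(y;0)$ in (16) and using (15), we get for $y\in\mathcal R$
$$\|Ky\|\ge\big(\gamma\cos\theta-\eta(1+s/\hat\sigma)\big)\|y\|\ge(1+\rho)\big(\Gamma-\tfrac35\eta-\tfrac98\eta\big)\|y\|\ge\omega\|y\|. \tag{17}$$
So $K$ has rank $k$ and $\|K^+\|\le1/\omega$. As $\hat V_{11}^T\hat V_{11}=I-\hat v_{21}\hat v_{21}^T$ is nonsingular, $\hat v_{22}\ne0$, and the perturbed pair is solvable.

Let $P$ and $\hat P=K^+K$ be the orthogonal projectors onto $\mathrm{range}(V_{11})=\mathcal R$ and $\mathrm{range}(\hat V_{11})$. For $h_0\in\ker A$ we have $Kh_0=(I-s^2\hat\Sigma_1^{-2})\hat U_1^TE(h_0;0)$, so $\|Kh_0\|\le\eta\|h_0\|$. Hence every $h\in\ker K$ satisfies
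$$\omega\|Ph\|\le\|KPh\|=\|K(I-P)h\|\le\eta\|h\|.$$
The two projectors have equal rank, so
$$\|\hat P-P\|=\|P(I-\hat P)\|\le\eta/\omega . \tag{18}$$

We now split the error as in Wedin's analysis of LS [13] and in [16]. By (2),
$$\hat x-x=-K^+B\hat V_1^Tz-(I-\hat P)x,$$
and the two terms are orthogonal. For the first we use (16) with $\xi=z$, where $V_1^Tz=0$ and $sz^\sharp=-r$. For the second we use (18). The result is
$$\omega^2\|\hat x-x\|^2\le\big(\|Ez\|+\eta\|r\|/\hat\sigma\big)^2+\eta^2\|x\|^2 . \tag{19}$$
Since $(1+3\rho)^2+(1+\rho)^2\le2(1+\rho)^4$, the right side is at most $2(1+\rho)^2\eta^2\nu^2$. If the last column of $E$ is zero, then $\|Ez\|\le\eta\|x\|$. As $\hat\sigma\ge\sigma/2$, the right side is then at most $4\eta^2\mu^2$. This proves the first theorem.

**Theorem 3.1** *Let $A$ have rank $k$, let (1) hold, and let $\hat C=C+E$ with $\|E\|\le\eta<\Gamma/2$. Then the perturbed pair is solvable and*
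$$\|\hat x-x\|\le\frac{\sqrt2\,\eta\,\nu}{\Gamma-2\eta}. \tag{20}$$
*If only $A$ is perturbed, then also*
$$\|\hat x-x\|\le\frac{2\eta\,\mu}{\Gamma-2\eta}. \tag{21}$$

Since $\Gamma\ge\delta$, (20) applies whenever (3) does. The ratio of the bound (20) to the bound (3) is then at most $\sqrt2\,\eta/(\sigma+s)$, which is less than $1/\sqrt2$ and tends to zero with $\eta$.

**Perturbing $b$.** Keep $A$ fixed, let $\tilde b=b+\Delta b$ with $\|\Delta b\|\le\beta$, and put $\epsilon=\beta/\nu$. The trial vector $z/\nu$ in (7) gives
$$\tilde s\le s+\epsilon . \tag{22}$$
By (8), all these pairs are solvable if $\epsilon<\delta$.

On the open set of right-hand sides satisfying (1), $s^2$ is a simple eigenvalue of $C^TC$ on $\mathcal S$. So $s^2$ and $x$ are smooth functions of $b$, and $d(s^2)=-2s\,w^Tdb/\nu^2$. Differentiating $Mx=A^Tb$ gives the formula, known for full rank [1, 8],
$$dx=M^{-1}A^T(I-2ww^T/\nu^2)\,db. \tag{23}$$
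The matrix in parentheses is a reflection, so the Jacobian has norm $\sigma/(\sigma^2-s^2)\le1/\delta$.

Assume now that $\epsilon\le\delta/3$. Integrating from $b$ to $\tilde b$ and using (22) along the segment, we obtain the first of the estimates
$$\|\tilde x-x\|\le\frac{\beta}{\delta-\epsilon}\le\frac{3\beta}{2\delta},\qquad \tilde\nu\ge\frac\nu2,\qquad \tilde s\ge s-2\epsilon . \tag{24}$$
The second follows from $\tilde\nu\ge\nu-\|\tilde x-x\|$. The third follows from $s\le\tilde s+\beta/\tilde\nu$, which is (22) with the two problems exchanged. Moreover $\|\tilde r\|=\tilde s\tilde\nu\le\|r\|+\beta+\sigma\|\tilde x-x\|$, so
$$\tilde\mu\le\mu+4\beta/\delta . \tag{25}$$

It remains to control $\tilde\Gamma$. The change $\lambda\beta$ in $C$ may be far larger than $\Gamma$, so we use (12) and (14). Let $y$ be a minimizer in (12) for $(A,\tilde b)$, and let $u$ be the vector $y^\sharp$ of that problem. Then
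$$A^Tu=\tilde sy,\qquad \|u\|\le1,\qquad |b^Tu|=|\Delta b^Tu|\le\beta .$$
The vector $f=Ay-su$ has $\|f\|\le\tilde\gamma+|\tilde s-s|$. Using $sw=Ax-b$, we find
$$A^Tf=My-s(\tilde s-s)y,\qquad w^Tf=b^Tu-(\tilde s-s)x^Ty .$$
Let $f_\perp=f-w\,(w^Tf)/\nu^2$. These two identities and $A^Tw=sx$ yield
$$y=M^{-1}A^Tf_\perp+sM^{-1}\Big[(\tilde s-s)\Big(I-\frac{xx^T}{\nu^2}\Big)y+\frac{b^Tu}{\nu^2}\,x\Big].$$
Take norms, and use (14) and $1/\gamma\le\sigma/(\sigma^2-s^2)$:
$$1\le\frac{\tilde\gamma+|\tilde s-s|}{\gamma}+\frac{s(|\tilde s-s|+\epsilon)}{\sigma^2-s^2}\le\frac{\tilde\gamma}{\gamma}+\frac{|\tilde s-s|+\epsilon/2}{\delta}.$$
If $\tilde s\le s$, then (24) gives $\tilde\Gamma/\Gamma\ge\tilde\gamma/\gamma\ge1-5\epsilon/(2\delta)$. If $\tilde s>s$, then (22) gives
$$\frac{\tilde\Gamma}{\Gamma}=\frac{\tilde\gamma}{\gamma}\cdot\frac{\sigma+s}{\sigma+\tilde s}\ge\Big(1-\frac{3\epsilon}{2\delta}\Big)\Big(1-\frac\epsilon\delta\Big).$$
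In both cases
$$\tilde\Gamma\ge\Gamma(1-3\epsilon/\delta). \tag{26}$$

**Perturbing both.** Let $\tau<1$. Then $\epsilon<\delta/3$, and (26) gives $\tilde\Gamma-2\alpha\ge\Gamma(1-\tau)>0$. We pass from $(A,b)$ to $(A,\hat b)$ by (24), and from there to $(\hat A,\hat b)$ by (21). The last pair is solvable, and by (25)
$$\|\hat x-x\|\le\frac{3\beta}{2\delta}+\frac{2\alpha(\mu+4\beta/\delta)}{\Gamma(1-\tau)} .$$
Using $2\alpha/\Gamma\le\tau$ in the term that contains $\alpha\beta$, we arrive at the following bound.

**Theorem 3.2** *Let $A$ have rank $k$, let (1) hold, and let $\tau<1$. Then*
$$W(\alpha,\beta)\le\frac1{1-\tau}\Big(\frac{2\alpha\mu}{\Gamma}+\frac{4\beta}{\delta}\Big). \tag{27}$$

As $\lambda\to0$, we have $s\to0$ and $\nu\to\infty$, and both gaps tend to $\sigma$ by (13). The bound (27) tends to
$$\frac{2\alpha(\|x_{\rm LS}\|+\|r_{\rm LS}\|/\sigma)+4\beta}{\sigma-2\alpha},$$
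where $x_{\rm LS}=A^+b$ and $r_{\rm LS}=b-Ax_{\rm LS}$. This has the form of Wedin's bound [13].

## 4 Lower Bounds

We now show that, for every problem, both (27) and its hypothesis are sharp up to constants. In the first two steps we assume $\tau<1$.

**The error due to $b$.** Let $v\in\mathcal R$ be a unit right singular vector of $A$ for $\sigma$. Consider $\psi(\tilde b)=v^T\tilde x$ on the ball $\|\tilde b-b\|\le\beta$. By (23) and (24),
$$\|\nabla\psi\|=\frac{\sigma}{\sigma^2-\tilde s^2}>\frac1{2(\delta+2\epsilon)}\ge\frac3{10\delta}.$$
The function $\psi(\tilde b)-3\|\tilde b-b\|/(10\delta)$ therefore increases in the direction $\nabla\psi$ at every interior point. Its maximum lies on the boundary, and comparison with its value at $b$ gives
$$W(0,\beta)\ge\frac{3\beta}{10\delta}. \tag{28}$$

**The error due to $A$.** We prescribe a singular vector and build a rank-one perturbation that produces it, as in backward error analysis [2, 12]. Let $y\in\mathcal R$ be a unit vector, $|t|\le\nu/2$, $x'=x+ty$ and $\xi=(x';-1/\lambda)$. Suppose that $\Delta A$ has its rows in $\mathcal R$, that $\|\Delta A\|\le\alpha$, and that $\xi$ is an eigenvector of $\hat C^T\hat C$ for $\hat C=[A+\Delta A\ \ \lambda b]$. Then
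$$W(\alpha,0)\ge|t|. \tag{29}$$
Indeed, the perturbed pair is solvable, and $\hat z$ belongs to a simple eigenvalue of $\hat C^T\hat C$ on $\mathcal S$. So either $\hat z=\xi$ or $\hat z\perp\xi$. In the first case $\|\hat x-x\|=|t|$. In the second, $\|\hat z-z\|$ is at least the length of the component of $z$ along $\xi$, which is at least $(\nu^2-t^2)^{1/2}\ge|t|$.

We apply (29) twice. First let $x\ne0$, and let $y$ be a minimizer in (12). Take $|t|=\alpha\|x\|/\gamma\le\nu/2$, with the sign chosen so that $\|x'\|\ge\|x\|$. The vector $u=\xi^\sharp$ is nonzero because $z^T\xi\ne0$. Let $f$ be the component of $C\xi$ orthogonal to $u$, and put
$$\Delta A=-f\,x'^T/\|x'\|^2 .$$
By (11), $\|f\|\le\|C\xi-su\|=|t|\gamma$, so $\|\Delta A\|\le\alpha$. Also $\hat C\xi=C\xi-f$ is a multiple of $u$, and $\hat C^Tu=s\xi$. Hence
$$W(\alpha,0)\ge\alpha\|x\|/\gamma,$$
which is trivially true for $x=0$ as well.

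Next let $r\ne0$ and $\lambda\|x\|\le1$. Take $y=v$ and $|t|=2\alpha\|r\|/(5\sigma\gamma)\le\nu/5$. Choose the sign so that $r'=r-tAv=b-Ax'$ has $\|r'\|\ge\|r\|$. Put
$$h=-A^Tr'-\lambda^2(b^Tr')x',\qquad \Delta A=r'h^T/\|r'\|^2 .$$
Then $\hat C\xi$ is a multiple of $r'$, and $\hat C^Tr'=-\lambda^2(b^Tr')\xi$. By (10),
$$h=t(\sigma^2-s^2)\big(v+\lambda^2(x^Tv)x'\big).$$
Here $\lambda\|x'\|\le1+\sqrt2/5<3/2$ and $\sigma^2-s^2\le\sigma\gamma$. Thus $\|h\|\le\frac52|t|\sigma\gamma$ and $\|\Delta A\|\le\alpha$, so
$$W(\alpha,0)\ge\frac{2\alpha\|r\|}{5\sigma\gamma}.$$
This is trivial for $r=0$. For $\lambda\|x\|>1$ it follows from the previous bound, because then $\|r\|/\sigma<\nu<\sqrt2\|x\|$. Combining the two bounds and using $\gamma\le2\Gamma$, we get
$$W(\alpha,0)\ge\frac{2\alpha\mu}{7\gamma}\ge\frac{\alpha\mu}{7\Gamma}. \tag{30}$$
By (28) and (30), $\Phi\le(7+\frac{10}3)W(\alpha,\beta)$.

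**Loss of solvability through $A$.** Let $y$ be a minimizer in (12). If $s=0$, take $\Delta A=-Ayy^T$. Its norm is $\gamma$, and (8) fails because $\sigma_k(\hat A)=0$.

If $s>0$, put $u=y^\sharp/\|y^\sharp\|$ and $\Delta A=(su-Ay)y^T$. Since $u^TAy=s/\|y^\sharp\|\ge s\ge s\|y^\sharp\|$, we have
$$\|\Delta A\|=\|Ay-su\|\le\|Ay-sy^\sharp\|=\gamma .$$
Now $\hat C(y;0)=su$. For $\xi\in\mathcal S$ orthogonal to $(y;0)$, the vector $\hat C\xi=C\xi$ has norm at least $s\|\xi\|$, and it is orthogonal to $u$ by (11). Hence $\sigma_{k+1}(\hat C)\ge s=\|\hat Ay\|\ge\sigma_k(\hat A)$, and (8) fails.

**Loss of solvability through $b$.** Let $a=(A^T)^+x$, so that $\|a\|\le\nu/\sigma$. By (10), $w=sa+w_0$ with $w_0\perp\mathrm{range}(A)$ and $\|w_0\|^2=\nu^2-s^2\|a\|^2$. Thus $b=Ax-s^2a-sw_0$. Put
$$\hat b=Ax-\sigma^2a-\sigma w_0 .$$
Then
$$\|\hat b-b\|^2=\delta^2\big(\nu^2+(\sigma^2+2\sigma s)\|a\|^2\big)\le4\delta^2\nu^2 .$$
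The matrix $M_0=A^TA-\sigma^2I$ is positive semidefinite on $\mathcal R$. We have $A^T\hat b=M_0x$ and
$$\|\hat b\|^2=x^TM_0x+\sigma^2\big(\lambda^{-2}+(\sigma^2-s^2)\|a\|^2\big).$$
So for $y\in\mathcal R$ and real $t$,
$$\|Ay-t\hat b\|^2-\sigma^2(\|y\|^2+t^2\lambda^{-2})\ge(y-tx)^TM_0(y-tx)\ge0 .$$
By (7), $\sigma_{k+1}([A\ \lambda\hat b])\ge\sigma$, and (8) fails again.

Together with Theorem 3.2, these four steps prove the main result.

**Theorem 4.1** *Let $A$ have rank $k$, let $\lambda>0$, and let $\sigma_k(A)>\sigma_{k+1}([A\ \lambda b])$. For $\alpha,\beta\ge0$, define $\Gamma$ and $\tau$ by (5) and (6).*

*(i) If $\tau<1$, then*
$$\frac1{11}\Big(\frac{\alpha\mu}{\Gamma}+\frac\beta\delta\Big)\le W(\alpha,\beta)\le\frac4{1-\tau}\Big(\frac{\alpha\mu}{\Gamma}+\frac\beta\delta\Big).$$

*(ii) If $\alpha\ge2\Gamma$ or $\beta\ge2\nu\delta$, then some pair with $\|\hat A-A\|\le\alpha$ and $\|\hat b-b\|\le\beta$ is not solvable.*

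Thus for $\tau\le1/2$ no valid error bound at the levels $\alpha,\beta$ can improve on (i) by more than an absolute factor, on any problem. The distance to an unsolvable pair lies between $\Gamma/2$ and $2\Gamma$ when only $A$ varies. By (22), it lies between $\nu\delta$ and $2\nu\delta$ when only $b$ varies. We do not claim that the numerical constants are best possible.

The two levels cannot be replaced by the single number $\|E\|$. For fixed $\beta>0$ and large $\lambda$, the ball $\|E\|\le\lambda\beta$ contains an unsolvable pair, by (ii) and $\Gamma\le\sigma$. For fixed $0<\alpha<\sigma/3$ and small $\lambda$, the worst error in the ball $\|E\|\le\alpha$ is at least $W(0,\alpha/\lambda)\ge\alpha/(11\lambda\delta)$, which is unbounded as $\lambda\to0$.

**Dependence on the scale.** Fix $A,b,\alpha,\beta$, and let $\lambda$ increase through values that satisfy (1). By (7),
$$s=\inf_{y\in\mathcal R}\frac{\|b-Ay\|}{(\lambda^{-2}+\|y\|^2)^{1/2}}$$
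is nondecreasing. Let $\sigma_i=\sigma_i(A)$. In the singular bases of $A$, the coordinates of $x$ and $r$ for $i\le k$ are
$$x_i=\frac{\sigma_ib_i}{\sigma_i^2-s^2},\qquad r_i=-\frac{s^2b_i}{\sigma_i^2-s^2},$$
and the others are constant. So $\mu$ is nondecreasing. Both $\delta/\lambda$ and
$$|x_i|\,\delta=\frac{\sigma_i|b_i|}{\sigma_i+s}\cdot\frac{\sigma-s}{\sigma_i-s}$$
are nonincreasing, hence so is $\nu\delta$.

If $b\in\mathrm{range}(A)$, then $\Gamma=\sigma$ for all $\lambda$. Otherwise $s>0$ and $y^\sharp=su_y$, where $u_y$ is the unique vector in $\mathrm{range}([A\ b])$ with $A^Tu_y=y$ and $b^Tu_y=0$. This vector does not depend on $\lambda$. For unit $y$,
$$\|Ay-sy^\sharp\|^2=\|Ay\|^2-2s^2+s^4\|u_y\|^2 .$$
This is nonincreasing in $s$, because $s\|u_y\|\le1$. So $\gamma$ and $\Gamma$ are nonincreasing.

Finally, suppose that $b^TAv\ne0$ for some right singular vector $v$ of $A$ for $\sigma$. Taking $y=tv$ with $|t|$ large and of suitable sign shows that $\sup_\lambda s<\sigma$. Then $\mu$ is bounded, $\Gamma\ge\delta$ stays away from zero, and $\nu\ge\|x_{\rm LS}\|>0$. We have shown the following.

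**Corollary 4.2** *Let $A$ have rank $k$. If (1) holds at $\lambda_0$, then it holds on $(0,\lambda_0]$, and $\tau$ and $\Phi$ are nondecreasing there. If also $\tau<1$ at $\lambda_0$, the bound (27) evaluated at $\lambda_0$ is valid for all $\lambda\le\lambda_0$. If $b$ is not orthogonal to the left singular subspace of $A$ for $\sigma_k(A)$, then $\tau$ and $\Phi$ have finite limits as $\lambda\to\infty$, and these statements include $\lambda_0=\infty$.*

In particular, if $\tau\le1/2$ at $\lambda_0$, no smaller scale has a worst-case error more than $88$ times that at $\lambda_0$. This adds a stability argument to the experimental recommendation of small $\lambda$ in [16].

## 5 Numerical Rank and RRULVD

**Numerical rank.** Let $(A',b)$ be any solvable pair, and let $U_1,\Sigma_1,V_1$ be the leading triplets of $C'=[A'\ \lambda b]$. With the projectors $\Pi$ and $P$ onto the ranges of $U_1$ and $V_{11}$, put
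$$A=A'P,\qquad R=A'-A . \tag{31}$$
From $U_1^TA'=\Sigma_1V_{11}^T$ we see that $A$ has rank $k$ and that $R=(I-\Pi)R(I-P)$. Also $\|R\|\le\sigma_{k+1}(C')$.

The matrix $C=C'-[R\ 0]$ retains the triplets $U_1,\Sigma_1,V_1$. They are still the leading ones, since $(I-\Pi)C=(I-\Pi)C'\,\mathrm{diag}(P,1)$ has norm at most $\sigma_{k+1}(C')$. So $(A,b)$ is solvable, with the same solution $x$. Let $\Gamma,\tau,\Phi$ be its quantities.

We first show that every perturbation of $(A,b)$ with $\tau\le1/2$ satisfies
$$\vartheta:=\|\hat\Pi-\Pi\|+\|\hat P-P\|\le3\tau . \tag{32}$$
Changing $b$ to $\tilde b$ leaves $P$ fixed. For a unit vector $u$ with $U_1^Tu=0$, (9) gives $C^Tu=csz/\nu$ with $|c|\le1$. Hence
$$\tilde U_1^Tu=\tilde\Sigma_1^{-1}\big(cs\,\tilde V_1^T(z-\tilde z)/\nu+\lambda(\Delta b^Tu)\tilde v_{21}\big).$$
By (5) and $\tilde V_{11}\tilde v_{21}=-\tilde V_{12}\tilde v_{22}$,
$$\|\tilde\Sigma_1^{-1}\tilde v_{21}\|\le\|\tilde D^{-1}\tilde v_{21}\|\le\frac{\|\tilde V_{11}\tilde v_{21}\|}{\tilde\gamma}\le\frac1{\lambda\tilde\nu\tilde\gamma}.$$
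With (24) and $\tilde\gamma\ge2\delta/3$, this gives $\|\tilde\Pi-\Pi\|\le9\epsilon/(2\delta)$. By (15) and (18), the subsequent change of $A$ adds at most
$$\frac{(1+\sqrt2)\alpha}{\tilde\Gamma-2\alpha}\le(1+\sqrt2)\frac{2\alpha}{\Gamma}$$
to $\vartheta$. This proves (32).

Now assume $\|R\|\le\Gamma/16$ and $\tau\le1/4$. By Theorem 3.2, all perturbations of $(A,b)$ at the levels $(\alpha+2\|R\|,\beta)$ are solvable, since the value of $\tau$ at these levels is at most $1/2$. Let $\hat A=A'+\Delta A$ with $\|\Delta A\|\le\alpha$, let $\|\hat b-b\|\le\beta$, and put $\hat R=(I-\hat\Pi)R(I-\hat P)$.

For $0\le t\le1$, the pair $(\hat A-t\hat R,\hat b)$ is solvable and retains the triplets $\hat U_1,\hat\Sigma_1,\hat V_1$. By continuity they remain the leading ones. Thus $\hat x,\hat\Pi,\hat P$ are also those of $(A+\Delta A+R-\hat R,\hat b)$.

Since $\|R-\hat R\|\le\min(2,\vartheta)\|R\|$, applying (32) to this pair gives $\vartheta\le3\tau+3\vartheta/8$. Therefore $\|R-\hat R\|\le\frac3{10}\tau\Gamma$. Theorem 3.2 now yields $\|\hat x-x\|\le8(\Phi+\frac3{10}\tau\mu)$. Finally $\tau\mu\le6\Phi$, because $\mu\le2\nu$, and we obtain the next theorem.

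**Theorem 5.1** *Let $(A',b)$ be solvable, and let $\Gamma,\tau,\Phi$ belong to the rank-$k$ pair $(A,b)$ of (31). If $\|R\|\le\Gamma/16$ and $\tau\le1/4$, then every pair with $\|\hat A-A'\|\le\alpha$ and $\|\hat b-b\|\le\beta$ is solvable, and $\|\hat x-x\|\le23\,\Phi$.*

The bound has no additive term from the small singular values of $A'$.

**RRULVD.** The algorithm of [16] computes and then truncates a decomposition:
$$C_0:=C+E_0=P_C\begin{bmatrix}L_C&0\\H_C&F_C\end{bmatrix}Q_C^T,\qquad \hat C=P_C\begin{bmatrix}L_C&0\\0&0\end{bmatrix}Q_C^T. \tag{33}$$
Here $P_C$ has orthonormal columns, $Q_C$ is orthogonal, $L_C$ has order $k+1$, and $E_0$ accounts for noise and rounding. Let $\zeta=\|[H_C\ F_C]\|$. Fierro and Bunch [4] showed that the error in the null space obtained from a ULV decomposition is of second order in the discarded blocks. We derive a corresponding statement for the STLS solution.

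Assume $\zeta^2<\sigma_k(L_C)^2-\sigma_{k+1}(L_C)^2$. We have $C_0^TC_0=\hat C^T\hat C+T$ with $0\preceq T\preceq\zeta^2I$. The matrix $X=C_0\hat V_1$ therefore satisfies $\sigma_k(X)\ge\sigma_k(L_C)$ and
$$\|X^TC_0\hat V_2\|=\|\hat V_1^T(T-\tfrac12\zeta^2I)\hat V_2\|\le\tfrac12\zeta^2 .$$
So $E_1=-XX^+C_0\hat V_2\hat V_2^T$ has norm at most $\zeta^2/(2\sigma_k(L_C))$.

Now $(C_0+E_1)\hat V_1=X$. The columns of $(C_0+E_1)\hat V_2$ are orthogonal to $X$, and its squared norm is at most $\sigma_{k+1}(L_C)^2+\zeta^2<\sigma_k(X)^2$. Hence $C_0+E_1$ and $\hat C$ have the same leading right singular subspace, and so the same solution. Theorem 3.1 gives the following.

**Theorem 5.2** *Let $A$ have rank $k$ and let (1) hold. Suppose that in (33)*
$$\zeta^2<\sigma_k(L_C)^2-\sigma_{k+1}(L_C)^2\qquad\text{and}\qquad \eta:=\|E_0\|+\frac{\zeta^2}{2\sigma_k(L_C)}<\frac\Gamma2 .$$
*Then the solution $\hat x$ defined by the exact SVD of $\hat C$ exists and satisfies (20) with this $\eta$.*

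Under these conditions, refining the RRULVD until $\zeta^2\le2\sigma_k(L_C)\|E_0\|$ is enough to keep $\eta$ within twice the error already present.

## 6 An Example

Let $A=e_1e_1^T$ and $b=te_1+e_2$, with $0<t\le1/2$ and $\lambda\ge2$. Then $k=1$ and $\sigma=1$. The trace and determinant of $C^TC$ on $\mathcal S$ give $(1-s^2)(\sigma_1(C)^2-1)=\lambda^2t^2$. Since $\lambda^2\le\sigma_1(C)^2\le1+\lambda^2(1+t^2)$, we find from (10) and (12) that
$$\tfrac45t^2\le1-s^2\le\tfrac43t^2,\qquad \|x\|=\frac t{1-s^2},\qquad \gamma^2=(1-s^2)^2+s^4t^2 .$$
Up to absolute constants, $\delta$ is $t^2$, $\Gamma$ is $t$, and $\mu$ and $\nu$ are $1/t$. Table 1 compares the resulting estimates. For (4) we take $n=1$ and absorb $\lambda$ into $b$.

| Estimate | Admissible $\alpha$ | Admissible $\beta$ | Size of the estimate |
|---|---|---|---|
| Bound (3) | $t^2$ | $t^2/\lambda$ | at least $t^{-3}$ |
| Bound (4) | first order only | first order only | $\alpha t^{-3}+\beta t^{-2}$ |
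| Theorem 4.1, $\tau\le1/2$ | $t$ | $t$ | $(\alpha+\beta)t^{-2}$, from above and below |

Table 1: Orders of magnitude in the example, uniformly for $\lambda\ge2$.

In this example the first order bound (4) overestimates the effect of $\Delta A$ by a factor of order $1/t$. The bound (3) admits perturbations of $b$ that are smaller than necessary by a factor of order $\lambda/t$.

Conclusion: a perturbation of $A$ should be measured against $\Gamma$, and a perturbation of $b$ against $\nu\delta$.
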